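# A Sharp Local-to-Global Theorem for Nonsmooth $P_*(\kappa)$ and $P_0$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a condition on the Jacobians of a mapping passes to its secants. Let $f$ be a continuous mapping of Sobolev class $W^{1,n}_{\rm loc}$, for instance a locally Lipschitz mapping, on a product of open convex sets in $\mathbb R^n$. We prove that $f$ is a blockwise $P_0$ or $P_*(\kappa)$ mapping if and only if its Jacobian has the same property almost everywhere. The constant $\kappa$ is unchanged, and nothing is required of convex combinations of Jacobians. The same holds for a family of conditions described by cones with convex slices.

The result is sharp in three respects. On an open convex set, the Gale–Nikaido theorem and its $P_*(\kappa)$ version with $\kappa>0$ hold only if the set is a product. For $P_0$ mappings with scalar blocks, the Sobolev exponent $n$ cannot be lowered. For conditions that compare two gauges, convexity of the slices is necessary.

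For $C^1$ data on the whole space we also determine the nondegenerate quadratic supply rates for which differential dissipativity implies incremental dissipativity in discrete time. In even dimension, we show that the Jacobians determine the closure of the scaled relative graph.

## 1 Introduction

Given a mapping $f$ with values in $\mathbb R^n$, the complementarity problem (CP) asks for a pair $(x,s)$ with

$$s=f(x),\qquad x\ge 0,\quad s\ge 0,\quad xs=0,$$

where $xs$ is the componentwise product. The theory of interior point methods (IPMs) for CPs uses two kinds of information about $f$. Estimates of the Newton direction use the *tangents* $(u,\nabla f(x)u)$. Existence and boundedness of the central path use the *secants* $(x-y,f(x)-f(y))$.

For monotone mappings, integration along a segment converts the first kind of information into the second. This argument is not available for the $P_*(\kappa)$ matrices of Kojima, Megiddo, Noma and Yoshise [11], because an average of such matrices can have a negative determinant. The least admissible $\kappa$, called the handicap, remains the central parameter in the complexity theory of IPMs for nonmonotone problems [3, 15]. One would therefore like to know when it is a local quantity.

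Gale and Nikaido [8] proved that a differentiable mapping on a rectangle is injective if its Jacobians are $P$ matrices. Moré and Rheinboldt [17] developed the corresponding theory of $P$ and $P_0$ mappings. Peng, Roos, Terlaky and Yoshise [20, Lemma 2.12], in their work on self-regular IPMs, found a quantitative version: a $C^1$ mapping on $\mathbb R^n$ is $P_*(\kappa)$ exactly when all its Jacobians are. Their result is our starting point. Its proof is an induction on the dimension, and it leaves three questions open. How much differentiability is needed? On which domains does the statement hold? Which feature of the nonconvex $P_*(\kappa)$ inequality makes it true?

Partial answers to the first two questions are known for the qualitative properties. Kojima and Saigal [12] treated piecewise smooth homeomorphisms. The results of Gowda, Ravindran and Song [9, 23] apply to a general locally Lipschitz mapping when all matrices in Clarke's generalized Jacobian satisfy the condition. For semismooth mappings, limits of Jacobians suffice. Mas-Colell [16] used degree theory to treat convex sets under conditions adapted to their boundaries, and Aleksandrov [1] showed that the original Gale–Nikaido theorem can fail on an ellipsoid.

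For Sobolev mappings, Ball [2] counted preimages by means of the degree. Kovalev, Onninen and Rajala [13] proved invertibility in $W^{1,n}$ from an almost-everywhere angle bound and integrability of the inner distortion. We use the same counting idea. These theorems concern invertibility and do not give the constant in a secant inequality.

We answer the three questions for an arbitrary partition of the coordinates into blocks. This includes the Cartesian $P_*(\kappa)$ property used for conic problems [14].

1. **The local-to-global theorem.** On a product of open convex sets, a continuous mapping in $W^{1,n}_{\rm loc}$ is $P_0$, or $P_*(\kappa)$, if and only if its Jacobian is so almost everywhere. For merely continuous mappings, it is enough to have the property near each point. The same holds for every admissible cone with convex slices, as defined in Section 2 (Theorems 3.1 and 3.2).
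2. **The domain.** On every open convex set that is not a product, and for every $\kappa>0$, there is a noninjective analytic mapping whose Jacobians are both $P$ and $P_*(\kappa)$ matrices. In particular, rectangles are the only open convex sets on which the Gale–Nikaido theorem holds (Theorem 4.2).
3. **The regularity.** For scalar blocks and $n\ge2$, the $P_0$ theorem fails for a continuous mapping that belongs to $W^{1,p}$ for every $p<n$ (Theorem 4.4).
4. **The condition.** Convexity of the slices is necessary for all conditions that compare two gauges, and for all admissible cones when there are at most three blocks (Theorem 4.6).

The main new tool is a separation lemma. Through almost any pair that violates the condition there passes the graph of a matrix whose nonzero tangents all violate it. Subtracting this matrix from $f$ reduces the quantitative statement to a qualitative one, without loss in the constant.

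Section 2 contains the definitions and the separation lemma. In Section 3 we prove the local-to-global theorem and apply it to the central path. Section 4 establishes sharpness. Section 5 treats quadratic and angular conditions for $C^1$ mappings on the whole space, and Section 6 lists the remaining questions.

## 2 Preliminary Results on Block Products and Test Matrices

We fix a decomposition $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$ and write $u_i$ for the $i$-th block of $u$. The *block product* of $u$ and $v$ is

$$u\bullet v=(u_1^Tv_1,\ldots,u_N^Tv_N)\in\mathbb R^N .$$

The classical case is $N=n$. We write $z^+$ and $z^-$ for the positive and negative parts of $z$, so that $z=z^+-z^-$. Squares and square roots of vectors are taken componentwise. The identity matrix is $E$, and the all-one vector is $e$.

**Definition 2.1** *A pair $(u,v)$ is* sign-reversing *if $u\ne0$ and $u_i^Tv_i<0$ for every $i$ with $u_i\neq0$. A mapping is $P_0$ if none of its secants is sign-reversing. A matrix $M$ is $P_0$ if $x\mapsto Mx$ is $P_0$. It is a $P$ matrix if $u\bullet Mu$ has a positive entry for every $u\ne0$.*

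**Definition 2.2** *A closed cone $K\subseteq\mathbb R^N$, not necessarily convex, is* admissible *if it satisfies:*

**C.1** $K+\mathbb R^N_+\subseteq K$;

**C.2** $K\cap(-\mathbb R^N_+)=\{0\}$.

*A mapping is a $K$-mapping if $u\bullet v\in K$ for all its secants $(u,v)$. A matrix $M$ is a $K$-matrix if $u\bullet Mu\in K$ for all $u$.*

The $P_*(\kappa)$ mappings and matrices correspond to the admissible cone

$$K_\kappa=\{z:\ e^Tz^-\le(1+4\kappa)\,e^Tz^+\},\qquad\kappa\ge0 .$$

The *handicap* $\hat\kappa$ of a mapping or matrix is the least such $\kappa$, or $\infty$ if there is none.

**Definition 2.3** *For a nonempty set $I\subseteq\{1,\ldots,N\}$ and $w\in\mathbb R_+^{I^c}$, the corresponding* slice *of $K$ is*

$$B(I,w)=\{s\in\mathbb R^I:\ (-s^2,w)\in K\}.$$

*We call $K$* slice-convex *if all its slices are convex.*

The slices of $K_\kappa$ are Euclidean balls, so $K_\kappa$ is slice-convex. By C.1, every convex admissible cone is slice-convex as well.

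For vectors $a\neq0$ and $b$ of the same dimension, we put $W(a,b)=(ba^T-ab^T)/\|a\|^2$. This matrix is skew-symmetric, and

$$W(a,b)\,a=b-\frac{a^Tb}{\|a\|^2}\,a. \tag{1}$$

We begin with an elementary fact.

**Lemma 2.4** *Let $M$ be a $P_0$ matrix, and let $D$ be block diagonal with $u^TDu>0$ for all $u\ne0$. Then $\det(M+D)>0$.*

**Proof:** If $(tM+D)u=0$ with $t>0$ and $u\ne0$, then $(u,Mu)$ is sign-reversing. Hence $tM+D$ is nonsingular for all $t\in[0,1]$. The segment from $D$ to $E$ also consists of nonsingular matrices, so the determinant is positive throughout. □

The next result is the separation lemma.

**Lemma 2.5** *Let $K$ be admissible and slice-convex. Suppose that $z=u\bullet v$ has no zero entry and that $z\notin K$. Then there is a matrix $A$ such that*

$$Au=v\qquad\text{and}\qquad h\bullet Ah\notin K\quad\text{for all }h\ne0 .$$

**Proof:** The set $I=\{i:z_i<0\}$ is nonempty because $\mathbb R^N_+\subseteq K$. Put $s=\sqrt{-z_I}$. The slice $B=B(I,z_{I^c})$ is closed and convex, contains $0$, and does not contain $s$. Hence there is $c\in\mathbb R^I$ with

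$$c^Ts=1,\qquad c^Ts'<1\quad\text{for all }s'\in B. \tag{2}$$

Let $\lambda_i=|z_i|/\|u_i\|^2>0$, and define the linear functions

$$\sigma_i(h)=s_i\,\frac{u_i^Th_i}{\|u_i\|^2}\quad(i\in I),\qquad t(h)=c^T\sigma(h).$$

Thus $\sigma(u)=s$ and $t(u)=1$. We define $A$ by

$$(Ah)_i=-\lambda_ih_i+W(u_i,v_i)h_i+\begin{cases}0,& i\in I,\\ 2\lambda_i\,t(h)\,u_i,& i\notin I.\end{cases}$$

Identity (1) gives $Au=v$.

Now let $h\neq0$, and write $t=t(h)$ and $\sigma=\sigma(h)$. If $t=0$, then $h\bullet Ah=(-\lambda_i\|h_i\|^2)_i$, which is outside $K$ by C.2. Suppose that $t\ne0$. For $i\in I$, the Cauchy–Schwarz inequality gives

$$h_i^T(Ah)_i=-\lambda_i\|h_i\|^2\le-\sigma_i^2 .$$

For $i\notin I$, completing the square gives

$$h_i^T(Ah)_i=t^2z_i-\lambda_i\|h_i-tu_i\|^2\le t^2z_i .$$

Therefore $h\bullet Ah\le t^2\big(-(\sigma/t)^2,\ z_{I^c}\big)$. If the left side belonged to $K$, then C.1 would give $\sigma/t\in B$. Since $c^T(\sigma/t)=1$, this contradicts (2). □

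We shall refer to the following assumptions on a mapping $f:\Omega\to\mathbb R^n$.

**A.1** *$\Omega=\Omega_1\times\cdots\times\Omega_N$, where each $\Omega_i\subseteq\mathbb R^{n_i}$ is nonempty, open and convex, and $f$ is continuous.*

**A.2** *$f\in W^{1,n}_{\rm loc}(\Omega)$, that is, $f$ has a weak Jacobian $\nabla f$ and $\|\nabla f\|^n$ is locally integrable.*

Every locally Lipschitz mapping satisfies A.2. We quote three standard facts; see [4, Chapters 4 and 6] and [7]. The open unit ball is denoted by $\mathbb B$.

**Proposition 2.6** *Let $f:\Omega\to\mathbb R^n$ satisfy A.1 and A.2.*

*(i) For almost every $x$, the mappings $f_{x,r}(\xi)=(f(x+r\xi)-f(x))/r$ converge in $W^{1,n}(\mathbb B)$ to $\xi\mapsto\nabla f(x)\xi$ as $r\downarrow0$.*

*(ii) Suppose that some coordinates are held fixed. For almost every choice of their values, the restricted mapping is in $W^{1,n}_{\rm loc}$, and its Jacobian is almost everywhere the corresponding part of $\nabla f$.*

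*(iii) Let $G$ be open with compact closure in $\Omega$. Let $\omega$ be continuous with integral one, and supported in a closed ball about $0$ that misses $f(\partial G)$. Then the Brouwer degree satisfies*

$$\deg(f,G,0)=\int_G\omega(f(z))\det\nabla f(z)\,dz .$$

Part (iii) follows from the smooth case by mollification: the mollified mappings converge uniformly on $\bar G$, and their Jacobian determinants converge in $L^1(G)$.

## 3 The Local-to-Global Theorem

We first prove the qualitative statement.

**Theorem 3.1** *Under A.1, the following are equivalent:*

*(i) $f$ is a $P_0$ mapping;*

*(ii) every point has a neighborhood on which $f$ is a $P_0$ mapping.*

*If A.2 also holds, they are equivalent to:*

*(iii) $\nabla f(z)$ is a $P_0$ matrix for almost every $z$.*

**Proof:** Clearly (i) implies (ii).

Assume (i) and A.2, and let $x$ be a point as in Proposition 2.6(i). Suppose that all entries of $\xi\bullet\nabla f(x)\xi$ are negative for some $\xi$. Then this holds on a nonempty open subset of $\mathbb B$. A sequence of the mappings $f_{x,r}$ converges almost everywhere, so $f$ has a sign-reversing secant, a contradiction. By Proposition 2.6(ii) and Fubini's theorem, the same conclusion holds almost everywhere for each principal block submatrix of $\nabla f$. This is (iii).

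Now assume (ii) or (iii), and suppose that the secant $(u,v)=(x-y,f(x)-f(y))$ is sign-reversing.

*Step 1: reduction.* Let $S=\{i:u_i\ne0\}$. Fix the blocks outside $S$ at values close to their common values in $x$ and $y$, and keep only the components $f_i$ with $i\in S$. By continuity, the restricted mapping has a secant whose block products are all negative. It inherits (ii). Principal block submatrices of $P_0$ matrices are $P_0$, so for almost every choice of the fixed values it also inherits A.2 and (iii).

We may therefore assume that all entries of $u\bullet v$ are negative. This is an open condition on $(x,y)$. In case (iii), we move $x$ and $y$ slightly so that Proposition 2.6(i) holds at both points and both Jacobians are $P_0$.

*Step 2: a mapping of degree one with two zeros.* Let $D$ be block diagonal, with

$$D_i=-\frac{u_i^Tv_i}{\|u_i\|^2}E-W(u_i,v_i).$$

Then $h^TDh>0$ for $h\neq0$, and $Du=-v$ by (1).

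Choose compact convex sets $C_i\subset\Omega_i$ that contain $x_i$ and $y_i$ in their interiors. Let $\Pi$ be the Euclidean projection onto $C=C_1\times\cdots\times C_N$. The mapping $\nu(z)=z-\Pi z$ is Lipschitz, acts separately on the blocks, and is monotone in each block. For $\rho>0$, put

$$g(z)=f(z)-f(y)+D(z-y)+\rho\,\nu(z).$$

Then $g(x)=g(y)=0$.

Choose $\delta>0$ so that $G=\{z:\operatorname{dist}(z,C)<\delta\}$ has its closure in $\Omega$. On $\partial G$ we have $\|\nu(z)\|=\delta$ and $(z-y)^T\nu(z)\ge\delta^2$. For large $\rho$ we also have $g(z)^T\nu(z)>0$ there. The linear homotopy from $g$ to $z\mapsto z-y$ then has no zero on $\partial G$. Hence

$$\deg(g,G,0)=1. \tag{3}$$

*Step 3: case (ii).* Let $z^0\in G$ be a zero of $g$. For every nearby $z\ne z^0$ there is a block $i$ with $z_i\ne z_i^0$ and $(z_i-z_i^0)^T(f_i(z)-f_i(z^0))\ge0$. For this block, $(z_i-z^0_i)^Tg_i(z)>0$. Thus $z^0$ is isolated, and the linear homotopy to $z-z^0$ shows that its index is one. The degree equals the number of zeros, which is at least two. This contradicts (3).

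*Step 4: case (iii).* By Lemma 2.4, $\det\nabla g>0$ almost everywhere. The matrices $J_x=\nabla f(x)+D$ and $J_y=\nabla f(y)+D$ also have positive determinants. Choose a continuous $\omega\ge0$ with integral one, supported in a ball about $0$ contained in $J_x\mathbb B\cap J_y\mathbb B$. Put $\omega_r(w)=r^{-n}\omega(w/r)$.

Near $x$, the mapping $g$ differs from $f$ by an affine mapping. Hence $g_{x,r}$ converges to $\xi\mapsto J_x\xi$ in $W^{1,n}(\mathbb B)$. Its Jacobian determinant converges in $L^1$, and $\omega(g_{x,r})$ is bounded and converges in measure. It follows that

$$\int_{x+r\mathbb B}\omega_r(g)\det\nabla g=\int_{\mathbb B}\omega(g_{x,r})\det\nabla g_{x,r}\longrightarrow\int_{\mathbb B}\omega(J_x\xi)\det J_x\,d\xi=1 .$$

The same holds at $y$. For small $r$ the two balls are disjoint subsets of $G$, and the integrand is nonnegative on the rest of $G$. Proposition 2.6(iii) gives $\deg(g,G,0)\ge2$, which again contradicts (3). □

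We can now prove the main result.

**Theorem 3.2** *Let $K$ be admissible and slice-convex. Under A.1, the following are equivalent:*

*(i) $f$ is a $K$-mapping;*

*(ii) every point has a neighborhood on which $f$ is a $K$-mapping.*

*If A.2 also holds, they are equivalent to:*

*(iii) $\nabla f(z)$ is a $K$-matrix for almost every $z$.*

**Proof:** Statement (i) implies (ii). It also gives $\xi\bullet f_{x,r}(\xi)\in K$. Since $K$ is closed, (iii) follows under A.2 from Proposition 2.6(i).

Assume (ii) or (iii), and suppose that a secant $(u,v)$ satisfies $u\bullet v\notin K$. After moving one endpoint slightly, we may assume that every $u_i$ is nonzero. For a small $\epsilon>0$, the vector $u\bullet(v+\epsilon u)$ is outside $K$ and has no zero entry. Apply Lemma 2.5 to the pair $(u,v+\epsilon u)$, and let $A$ be the resulting matrix.

Suppose that $h\ne0$ and $h\bullet k\in K$. Then $(h,k-Ah)$ is not sign-reversing. Otherwise $h\bullet k\le h\bullet Ah$, and C.1 would put $h\bullet Ah$ in $K$.

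Consequently $z\mapsto f(z)-Az$ satisfies condition (ii) or (iii) of Theorem 3.1, and so it is a $P_0$ mapping. But it has the sign-reversing secant $(u,v-Au)=(u,-\epsilon u)$. This contradiction proves (i). □

Taking $K=K_\kappa$ gives the following formula.

**Corollary 3.3** *Under A.1 and A.2,*

$$\hat\kappa(f)=\operatorname*{ess\,sup}_{z\in\Omega}\ \hat\kappa(\nabla f(z)).$$

*In particular, the handicap of a continuous piecewise affine mapping on $\Omega$ is the largest handicap among its full-dimensional pieces.*

**Example 3.4** Let $N=n=2$ and

$$f(x)=\big(x_1+4\max\{\min\{x_1,x_2\},0\},\ \ x_2+4\min\{\max\{x_1,x_2\},0\}\big).$$

The pieces have three positive diagonal Jacobians, together with $\begin{pmatrix}1&4\\0&1\end{pmatrix}$ and its transpose. The inequality $u_1^2+4u_1u_2\ge-4u_2^2$ is attained, so the last two matrices have handicap $3/4$. Hence $\hat\kappa(f)=3/4$. Clarke's generalized Jacobian at the origin contains $\begin{pmatrix}1&2\\2&1\end{pmatrix}$, which is not even $P_0$.

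We next extend the existence theorem for the central path in [20, Proposition 2.15]. Once the secant inequality is available, the argument follows Kojima, Megiddo and Noma [10].

**Corollary 3.5** *Let $N=n$. Let $f:\mathbb R^n_{++}\to\mathbb R^n$ be continuous, satisfy A.2, and have $P_*(\kappa)$ Jacobians almost everywhere. Suppose that $\mathcal F=\{x>0:f(x)>0\}$ is nonempty. Then $x\mapsto xf(x)$ is a homeomorphism of $\mathcal F$ onto $\mathbb R^n_{++}$. In particular, the equations $xf(x)=\mu e$, $x\in\mathcal F$, define a unique continuous central path, which stays bounded as $\mu\downarrow0$.*

**Proof:** By Theorem 3.2, $f$ is a $P_*(\kappa)$ mapping. Two distinct points of $\mathcal F$ with the same image would give a nonzero, nonpositive secant product, contrary to C.2. So the mapping is injective, and it is open by invariance of domain.

Fix $x^0\in\mathcal F$, with $s^0=f(x^0)$ and $w^0=x^0s^0$. For $x\in\mathcal F$, write $s=f(x)$ and $w=xs$. The secant product is

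$$z=w+w^0-xs^0-x^0s .$$

Thus $z^+\le w+w^0$, and the inequality $e^Tz\ge-4\kappa\,e^Tz^+$ gives

$$x^Ts^0+s^Tx^0\le(1+4\kappa)\,e^T(w+w^0).$$

If $w$ converges to a positive vector, then $x$ and $s$ remain bounded and bounded away from zero. The image is therefore both open and closed in $\mathbb R^n_{++}$. The same inequality bounds the central path. □

## 4 Sharpness of the Assumptions

This section has three parts, which concern the domain, the regularity of the mapping, and the cone.

### 4.1 The domain

For $\kappa=0$, integration along segments works on every convex domain. We show that every positive $\kappa$ forces the domain to be a product. The obstruction already occurs on an oblique half-plane.

**Lemma 4.1** *For $0<\epsilon<1/8$ there is a noninjective analytic mapping $F:\{(\xi,\eta):\xi+\eta>0\}\to\mathbb R^2$ with the following property. At every point there is $\gamma\in[-4\epsilon,4\epsilon]$ such that the symmetric part of $\operatorname{diag}(1+\gamma,1-\gamma)\nabla F$ is positive definite.*

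**Proof:** Put $t=\xi+\eta$, $s=\xi-\eta$ and $k(s)=s/\sqrt{1+s^2}$. Define

$$a=t-\sqrt{1+s^2},\qquad b=t\,k(s)+\epsilon\sin s,\qquad F=(a+b,\ a-b).$$

The function $a$ is even in $s$, and $b$ vanishes at $s=\pm3\pi/2$, $t=\epsilon/k(3\pi/2)>0$. Hence $F$ is not injective.

Let $m=t\,k'(s)+\epsilon\cos s$. Since $k'>0$, we have $m>-\epsilon$. A direction $(\dot t,\dot s)$ produces the derivatives $\dot a=\dot t-k\dot s$ and $\dot b=k\dot t+m\dot s$. The quadratic form in the statement is

$$(\dot t+\gamma\dot s)\dot a+(\dot s+\gamma\dot t)\dot b=(1+\gamma k)\dot t^2+\gamma(1+m)\dot t\dot s+(m-\gamma k)\dot s^2 .$$

If $m>0$, take $\gamma=0$. If $m\le0$, then $\cos s<0$, so $1/2<k^2<1$. In this case take $\gamma=-4\epsilon k$. Then

$$1+\gamma k\ge\tfrac12,\qquad m-\gamma k\ge\epsilon,\qquad|\gamma(1+m)|\le4\epsilon .$$

The form is positive definite because $16\epsilon^2<2\epsilon$. □

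**Theorem 4.2** *Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex, and let $\kappa>0$. The following are equivalent:*

*(i) $\Omega$ is a product with respect to the blocks;*

*(ii) every $C^1$ mapping on $\Omega$ with $P_*(\kappa)$ Jacobians is a $P_*(\kappa)$ mapping;*

*(iii) every $C^1$ mapping on $\Omega$ whose Jacobians are $P$ matrices is injective.*

*If (i) fails, there is a noninjective analytic mapping on $\Omega$ with infinite handicap whose Jacobians are both $P$ and $P_*(\kappa)$ matrices.*

**Proof:** Assume (i). Then (ii) is part of Theorem 3.2. For (iii), take $x\neq y$ and a product of open convex sets that contains both points and has compact closure in $\Omega$. By compactness, $\nabla f-\delta E$ is $P_0$ there for some $\delta>0$. By Theorem 3.1, $z\mapsto f(z)-\delta z$ is $P_0$ there, and so $f(x)\ne f(y)$.

Now suppose that (i) fails. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [21, Theorem 18.8]. If each of these half-spaces involved only one block, then $\bar\Omega$ and $\Omega$ would be products.

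After a translation and a reordering of the blocks, we may therefore assume that $0\in\partial\Omega$ has the unique supporting half-space $\{x:\nu^Tx\ge0\}$, where $\nu=\nu'+\nu''$. Here $\nu'\ne0$ lies in the first block and $\nu''\ne0$ lies in the others. Let $H=\{x:\nu^Tx>0\}$. Then $\Omega\subseteq H$. The open convex cone generated by $\Omega$ has closure $\bar H$, so it equals $H$. Thus every $x\in H$ satisfies $rx\in\Omega$ for all small $r>0$.

Take $F$ from Lemma 4.1, with $\epsilon$ so small that $(1+4\epsilon)/(1-4\epsilon)\le1+4\kappa$. Let $R$ be the orthogonal projector onto $\{\nu',\nu''\}^\perp$, and define on $H$

$$f(x)=F_1(x^T\nu',x^T\nu'')\,\nu'+F_2(x^T\nu',x^T\nu'')\,\nu''+Rx .$$

At a given point, choose $\gamma$ as in the lemma. Let $d_1=1+\gamma$ and $d_i=1-\gamma$ for $i>1$. Multiplication of the blocks by these weights commutes with $R$. The lemma therefore gives

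$$d^T\big(h\bullet\nabla f(x)h\big)>0\qquad\text{for all }h\ne0 .$$

The weights are positive and their ratio is at most $1+4\kappa$. Hence $\nabla f(x)$ is both $P$ and $P_*(\kappa)$.

The mapping $f$ is not injective on $H$. After replacing $f(x)$ by $f(x/r)$ with $r$ small, we have $f(x)=f(y)$ for distinct $x,y\in\Omega$.

Finally, $\nabla f(x)$ is nonsingular. For small $\delta>0$ there is thus a point $x'$ near $x$ with $f(x')-f(y)=-\delta(x-y)$. The block product of this secant is nonpositive and nonzero, so $\hat\kappa(f)=\infty$. □

### 4.2 The regularity

Here we take $N=n\ge2$, so that $P$ matrices are the matrices with positive principal minors [5]. We use a staircase of laminates, a technique introduced by Faraco [6]. A Lipschitz mapping is called *piecewise affine* in this subsection if it is affine on each of countably many disjoint open sets that cover its domain up to a null set. We quote the following case of [18, Lemma 3.1].

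**Lemma 4.3** *Let $X_1-X_0$ have rank one, let $U$ be bounded and open, and let $\delta>0$ be sufficiently small. Any affine mapping on $U$ with Jacobian $(X_0+X_1)/2$ is uniformly within $\delta$ of a piecewise affine mapping with the same boundary values and the following property. Its Jacobian is within $\delta$ of $X_0$ on half of the measure of $U$, and within $\delta$ of $X_1$ on the other half.*

**Theorem 4.4** *Let $N=n\ge2$ and $\Omega=(0,1)^n$. There is a continuous mapping $f$, belonging to $W^{1,p}(\Omega)$ for every $1\le p<n$, whose Jacobian is a $P$ matrix almost everywhere, but which is not a $P_0$ mapping.*

**Proof:** Let $\mathcal N$ be the set of matrices whose principal minors of order less than $n$ are positive. This set is open and invariant under positive column scalings. It contains

$$X^0=(n-\tfrac12)E-ee^T,\qquad\text{and}\qquad X^0e=-\tfrac12e .$$

Given $X\in\mathcal N$, an index $i$ and $\epsilon>0$, obtain $X_0$ by replacing column $i$ of $X$ with $\epsilon$ times the $i$-th unit vector. Put $X_1=2X-X_0$. Expansion along column $i$ shows that $X_0$ is a $P$ matrix. As $\epsilon\downarrow0$, the matrix $X_1$ tends to $X$ with column $i$ doubled. So for small $\epsilon$ we have $X_1\in\mathcal N$, and $X_1-X_0$ has rank one.

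Start with $f_0(x)=X^0x$, and call $\Omega$ unfinished. At step $k=0,1,\ldots$, choose the next column index in cyclic order. Apply Lemma 4.3, with the splitting just described, to each unfinished affine piece of $f_k$. This defines $f_{k+1}$. The new pieces with Jacobian near $X_0$ are finished and are never changed again. Those with Jacobian near $X_1$ are unfinished.

Fix a number $c$ larger than all column norms of $X^0$. On each piece, we can choose $\epsilon$ and $\delta\le2^{-k}$ so small that the following open conditions are maintained:

- finished Jacobians are $P$ matrices, and unfinished Jacobians lie in $\mathcal N$;
- a column whose index has been chosen $m$ times has norm less than $c\,2^m$.

After $k$ steps the unfinished pieces have total measure $2^{-k}$, and the Jacobians have norm $O(2^{k/n})$. Consequently

$$\|f_{k+1}-f_k\|_\infty\le2^{-k},\qquad\|\nabla f_{k+1}-\nabla f_k\|_{L^p}=O\big(2^{k(1/n-1/p)}\big).$$

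The sequence converges uniformly on $\bar\Omega$, and in $W^{1,p}$ for every $p<n$. Almost every point lies in a finished piece, so the limit $f$ has a $P$ matrix as its Jacobian almost everywhere.

The boundary values are unchanged, and hence $f(e)-f(0)=-e/2$. By continuity, points of $\Omega$ near $e$ and $0$ give a sign-reversing secant. □

### 4.3 The cone

We say that an admissible cone $K$ is *integrable* if every $C^1$ mapping on $\mathbb R^n$ whose Jacobians are $K$-matrices is a $K$-mapping. By Theorem 3.2, slice-convex cones are integrable. Let $N\ge2$.

**Lemma 4.5** *If $K$ is admissible and integrable, then every slice $B(I,w)$ with $|I|=N-1$ is convex.*

**Proof:** Let $I^c=\{j\}$. By C.2 and homogeneity, it suffices to consider $B=B(I,1)$. This set is closed, and by C.1 it is star-shaped about $0$.

Let $s,s'\in B$. Choose a $C^1$ function $\phi:\mathbb R\to\mathbb R^I$ whose derivative takes its values in the segments $[0,s]\cup[0,s']$. We can make $\bar s=\phi(1)-\phi(0)$ as close to $(s+s')/2$ as we wish. Fix a unit vector $a_i$ in each block, and put

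$$f_j(x)=x_j,\qquad f_i(x)=x_i-2\phi_i(a_j^Tx_j)\,a_i\quad(i\in I).$$

For a direction $h$, let $t=a_j^Th_j$. Completing squares gives

$$h\bullet\nabla f(x)h\ge t^2\big(-(\phi')^2,1\big),$$

and the right side lies in $K$. So all Jacobians of $f$ are $K$-matrices.

Consider the point with $x_j=a_j$ and $x_i=\bar s_ia_i$ for $i\in I$. Its secant to the origin has block product $(-\bar s^2,1)$. Integrability gives $\bar s\in B$. Since $B$ is closed, it contains $(s+s')/2$, and therefore it is convex. □

By a *gauge* we mean a continuous function on $\mathbb R^N$ that is positively homogeneous of degree one, is positive off the origin, and is a nondecreasing function of the absolute values of the coordinates. Convexity is not assumed. Two gauges $\alpha$ and $\beta$ define the admissible cone

$$K(\alpha,\beta)=\big\{z:\ \alpha(\sqrt{z^-})\le\beta(\sqrt{z^+})\big\}.$$

**Theorem 4.6** *Let $N\ge2$.*

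*(i) The cone $K(\alpha,\beta)$ is integrable if and only if it is slice-convex. This happens if and only if $\alpha$ is convex on each coordinate hyperplane.*

*(ii) If $N\le3$, an admissible cone is integrable if and only if it is slice-convex.*

**Proof:** The slices of $K(\alpha,\beta)$ other than $\{0\}$ are the sublevel sets of the restrictions of $\alpha$ to proper coordinate subspaces. If the cone is integrable, Lemma 4.5 shows that these sets are convex on the coordinate hyperplanes. By homogeneity, $\alpha$ is convex there. This in turn makes every slice convex, and Theorem 3.2 then gives integrability. This proves (i).

For (ii), a slice with $|I|=1$ is an interval, and a slice with $|I|=N$ is $\{0\}$. When $N\le3$, Lemma 4.5 covers all remaining slices. □

No convexity of $\beta$ is needed. For example, let $N\ge3$ and $r,r',c>0$. The condition $\|z^-\|_r\le c\|z^+\|_{r'}$ passes from tangents to secants exactly when $r\ge1/2$. The $P_*(\kappa)$ condition is the case $r=r'=1$.

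## 5 Quadratic and Angular Conditions

We now turn to conditions without block structure. In this section all mappings are $C^1$ and are defined on the whole space. The role of Theorem 3.1 is taken by Hadamard's theorem [19, Theorem 5.3.10]: a $C^1$ mapping of $\mathbb R^n$ to itself whose Jacobians have uniformly bounded inverses is a diffeomorphism.

Consider a system

$$x^+=F(x,u),\qquad y=G(x,u),\qquad u\in\mathbb R^n,\quad y\in\mathbb R^m .$$

Its state space $\mathbb R^k$, $k\ge0$, carries a continuous Riemannian metric with distance $d$. Let $Q$ be a quadratic form on $\mathbb R^n\times\mathbb R^m$, called the supply rate. The system is *differentially dissipative* if all its first-order variations satisfy

$$\|\dot x^+\|^2_{x^+}-\|\dot x\|^2_x\le Q(\dot u,\dot y). \tag{4}$$

We call it *incrementally dissipative* if any two state–input pairs satisfy

$$d(x^+,\tilde x^+)^2-d(x,\tilde x)^2\le Q(u-\tilde u,y-\tilde y). \tag{5}$$

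The implication from differential to incremental dissipativity in [24], proved there in continuous time, assumes that $Q$ is concave in $y$. In the present setting only the inertia of $Q$ matters. The sufficiency proof below adapts the familiar argument that a complete spacelike submanifold is a graph.

**Theorem 5.1** *Let $Q$ be nondegenerate with $n_+$ positive eigenvalues, where $n\le n_+<n+m$. Then (4) implies (5) for all $C^1$ systems if and only if $n_+=n$.*

The omitted cases carry no information for static mappings: if $n_+<n$, no mapping satisfies (4), and if $n_+=n+m$, every mapping satisfies both inequalities.

**Proof:** Suppose that $n_+=n$. Write $Q(w)=\|\pi_+w\|^2-\|\pi_-w\|^2$, where $\pi_+$ has values in $\mathbb R^n$ and $(\pi_+,\pi_-)$ is invertible. Taking $\dot x=0$ in (4) gives $\|\pi_-\dot w\|\le\|\pi_+\dot w\|$ for $\dot w=(\dot u,\dot y)$. Hence $\|\dot u\|\le C\|\pi_+\dot w\|$, with $C$ depending only on $\pi_+$ and $\pi_-$.

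By Hadamard's theorem, $u\mapsto\zeta=\pi_+(u,G(x,u))$ is a diffeomorphism for each $x$. Its inverse is jointly $C^1$ in $(x,\zeta)$ by the implicit function theorem. Join the two states by a $C^1$ path on $[0,1]$ with $\int\|\dot x\|_x^2\le d(x,\tilde x)^2+\epsilon$. Choose the inputs along this path so that $\zeta$ moves linearly between its two end values. Integration of (4) yields

$$\int\|\dot x^+\|_{x^+}^2+\int\|\pi_-\dot w\|^2\le d(x,\tilde x)^2+\epsilon+\|\pi_+(w-\tilde w)\|^2 .$$

The Cauchy–Schwarz inequality and $\epsilon\downarrow0$ give (5).

Suppose that $n_+>n$. We construct a counterexample with $k=0$. The form $Q$ is positive definite on some subspace of dimension $n+1$. After a small perturbation, this subspace has the form $T=\{(u,Mu+ca):u\in\mathbb R^n,\ c\in\mathbb R\}$ with $a\ne0$. Choose $(u^0,y^0)$ with $u^0\ne0$ and $Q(u^0,y^0)<0$, and a linear function $\ell$ with $\ell(u^0)=1$. Put $b=y^0-Mu^0$ and

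$$T_\sigma=\{(u,Mu+\ell(u)\sigma):u\in\mathbb R^n\}.$$

If $\sigma$ is a multiple of $a$, then $T_\sigma\subset T$. If $\sigma=\theta b\pm Ca$, then $T_\sigma$ converges to a subspace of $T$ as $C\to\infty$, uniformly for $\theta\in[0,1]$. So for large $C$, the form $Q$ is positive definite on $T_\sigma$ for all $\sigma$ on the polygonal path through $b+Ca$, $Ca$, $-Ca$ and $b-Ca$.

Choose a $C^1$ function $\phi$ with $\phi'$ on this path and with $\phi(1)-\phi(0)$ close to $b$. Then $G(u)=Mu+\phi(\ell(u))$ satisfies (4). Its secant from $0$ to $u^0$ is close to $(u^0,y^0)$ and so violates (5). □

For $u\ne0$, let $\zeta(u,v)$ be the complex number with modulus $\|v\|/\|u\|$, real part $u^Tv/\|u\|^2$ and nonnegative imaginary part. The values of $\zeta$ on the secants of $f$, with their conjugates, form the *scaled relative graph* of Ryu, Hannah and Yin [22].

**Theorem 5.2** *Let $n$ be even and let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$. Then the values of $\zeta$ on the secants of $f$ and its values on the tangents of $f$ have the same closure.*

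**Proof:** Every tangent value is a limit of secant values. Conversely, let a secant $(u,v)$ have the value $a+ib$. Since $n$ is even, there is a skew-symmetric orthogonal matrix $J$ such that $A=aE+bJ$ satisfies $Au=v$. Moreover, $\zeta(h,Ah)=a+ib$ for every $h\ne0$.

The mapping $x\mapsto f(x)-Ax$ is not injective. By Hadamard's theorem, there are points $x^j$ and unit vectors $h^j$ with $(\nabla f(x^j)-A)h^j\to0$. Hence $\zeta(h^j,\nabla f(x^j)h^j)\to a+ib$. □

## 6 Concluding Remarks

On a product of open convex sets, the secant and Jacobian definitions of a $P_*(\kappa)$ mapping agree for all continuous mappings in $W^{1,n}_{\rm loc}$. The reason is that the slices of $K_\kappa$ are convex, although the cone itself is not. For $\kappa>0$, the agreement fails on every other open convex domain, even for analytic mappings.

Three questions remain. First, the Jacobians in Theorem 4.4 are not shown to have bounded handicap, so we do not know the least Sobolev exponent that suffices for a fixed $\kappa>0$. Second, for general admissible cones with $N\ge4$ there is a gap between the necessary condition of Lemma 4.5 and the sufficient condition of Theorem 3.2. Third, we do not know whether Theorem 5.2 holds for odd $n\ge3$.

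Our results are structural. They give the handicap and the central path from Jacobians known almost everywhere, but they do not give an iteration bound for nonsmooth problems. The bounds in [20] still require the smoothness condition imposed there.

## References

[1] V.A. Aleksandrov. On the fundamental Gale–Nikaido–Inada theorem on the injectivity of mappings. *Siberian Mathematical Journal*, 35, 1994.

[2] J.M. Ball. Global invertibility of Sobolev functions and the interpenetration of matter. *Proceedings of the Royal Society of Edinburgh A*, 88:315–328, 1981.

[3] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[4] L.C. Evans and R.F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[5] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

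[6] D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'Institut Henri Poincaré C*, 20:889–909, 2003.

[7] I. Fonseca and W. Gangbo. *Degree Theory in Analysis and Applications.* Oxford University Press, 1995.

[8] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93, 1965.

[9] M.S. Gowda and G. Ravindran. Algebraic univalence theorems for nonsmooth functions. *Journal of Mathematical Analysis and Applications*, 252:917–935, 2000.

[10] M. Kojima, N. Megiddo and T. Noma. Homotopy continuation methods for nonlinear complementarity problems. *Mathematics of Operations Research*, 16:754–774, 1991.

[11] M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, 1991.

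[12] M. Kojima and R. Saigal. A study of $PC^1$ homeomorphisms on subdivided polyhedrons. *SIAM Journal on Mathematical Analysis*, 10:1299–1312, 1979.

[13] L.V. Kovalev, J. Onninen and K. Rajala. Invertibility of Sobolev mappings under minimal hypotheses. *Annales de l'Institut Henri Poincaré C*, 27:517–528, 2010.

[14] Z. Luo and N. Xiu. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Science in China Series A*, 52:1769–1784, 2009.

[15] H. Ma, L.A. Végh and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[16] A. Mas-Colell. Homeomorphisms of compact, convex sets and the Jacobian matrix. *SIAM Journal on Mathematical Analysis*, 10:1105–1109, 1979.

[17] J. Moré and W. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and Its Applications*, 6:45–68, 1973.

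[18] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 157:715–742, 2003.

[19] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[20] J. Peng, C. Roos, T. Terlaky and A. Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Discussion Paper No. 890, University of Tsukuba, 2000.

[21] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[22] E.K. Ryu, R. Hannah and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 194:569–619, 2022.

[23] Y. Song, M.S. Gowda and G. Ravindran. On characterizations of $P$- and $P_0$-properties in nonsmooth functions. *Mathematics of Operations Research*, 25:400–408, 2000.

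[24] C. Verhoek, P.J.W. Koelewijn, S. Haesaert and R. Tóth. Convex incremental dissipativity analysis of nonlinear systems. *Automatica*, 150:110859, 2023.
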